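# Near-Tight Convergence Bounds for Federated Learning with Hierarchical Aggregation on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract—** In federated learning (FL) with hierarchical aggregation, $K$ clusters of edge nodes each run $H$ local steps and mix their stale models into a global model asynchronously. The convergence bound of Wang et al. for this mechanism requires bounded gradients, and its error floor grows as the step size $\eta$ shrinks. In this paper, we prove a last-iterate bound for every sample-independent choice of arrival schedule and mixing weights, and every $\eta\le1/\beta$. We assume convex $\beta$-smooth sample losses, a $\mu$-strongly convex global loss, and bounded variance and dissimilarity. The schedule enters the floor through a single collision coefficient $\chi$. Our floor is tight up to a factor $O(1+\ln(\beta/\mu))$ for each individual schedule that forgets the initial model, provided that the clusters are balanced, of even size and with equal losses, $\beta\ge2\mu$, and $\eta\beta H\le1$. For constant weights and a bounded speed ratio, we determine the worst-case $\chi$ up to absolute constants. We also show that the default staleness discount of Wang et al. can lose the whole factor $K$ of noise reduction, while a truncated weight retains it under every schedule.

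**Index Terms—** Federated Learning, Hierarchical Aggregation, Staleness, Last Iterate, Lower Bound.

## I. INTRODUCTION

Edge computing allows models to be trained where the data are produced, but communication with a remote parameter server (PS) is costly, and slow nodes delay synchronous training. Wang et al. [1] address both problems by hierarchical aggregation. The $N$ edge nodes form $K$ clusters, each cluster averages its local models, and the PS mixes each cluster model into the global model on arrival.

For a $\mu$-strongly convex loss $F$ with initial gap $\Delta$, their main theorem bounds the expected gap after $T$ epochs by
$$\gamma\Delta+(1-\gamma)\frac{Q_1+Q_2}{2\eta\mu^2},\qquad \gamma=\Big[\frac{K-1}{N}+\alpha(1-\eta\mu)^H\Big]^T. \tag{1}$$
Here $\alpha=1-(K-1)/N$, $Q_1$ bounds the mean squared deviation of a stochastic gradient from $\nabla F$, and $Q_2$ bounds its second moment.

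However, this bound has three limitations. 1) Since $Q_2\ge\|\nabla F(w^0)\|^2\ge2\mu\Delta$ and $\eta\mu\le1$, it never falls below $\Delta$. 2) Its floor shows no benefit from averaging. 3) It does not depend on the order of arrivals or on the staleness discount. The main contributions of this paper are the following, all under the assumptions of Section II-D.

1) We prove a last-iterate bound for the unchanged mechanism, with no bound on gradients or staleness and no mixing assumption (Theorem 1).

2) We show that its floor is tight, schedule by schedule, up to a logarithm of the condition number, under the conditions listed in the abstract (Theorem 2).

3) We determine the worst-case noise reduction for every constant weight in $(0,1)$ and every speed ratio (Theorem 3), and for the default discount of [1] (Theorem 4). We then give weights that recover the synchronous noise floor under arbitrary staleness (Corollary 1).

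## II. PRELIMINARIES

This section reviews related work, describes the mechanism, and proves the upper and lower bounds. We write $\asymp$ for equality up to absolute constants.

### A. Federated Learning with Stale Models

The global update of [1] comes from FedAsync [2], whose analysis assumes bounded delays and gradients. Sharp results under arbitrary delays exist for asynchronous SGD [3], [4], which adds stale gradients instead of mixing stale models. A recent hierarchical method [5] attains an $O(1/T)$ rate with a different, blockwise update.

Model mixing is closer to decentralized SGD. The analyses in [6], [7] allow time-varying averaging, but assume global mixing and degrade with the mixing time. The work closest to ours is by Vogels, Hendrikx and Jaggi [8], who measure a topology by its variance reduction on a linear noise process. Our $1/\chi$ is the analogue of their *effective number of neighbors*. Their proofs need a static symmetric gossip matrix and an additional step-size restriction. Later work refines the dependence on a fixed topology [9], [10], or identifies the leading noise term of gradient tracking on time-varying digraphs [11]. To our knowledge, no earlier result determines the floor of stale-model mixing for general smooth strongly convex losses. Table I summarizes the comparison.

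| Analysis | Averaging pattern | Bounded gradients | Network quantity in the bound |
|---|---|---|---|
| [1], [2] | Stale mixing | Required | $K$, or maximum delay |
| [6], [7] | Time-varying, globally mixing | Not required | Mixing time |
| [8] | Static, symmetric | Not required | Effective neighbors |
| This paper | Stale mixing, any schedule and weights | Not required | $\chi$, with a lower bound |

TABLE I: Comparison of convergence analyses

Several of our tools are borrowed. The Moreau envelope was used as a potential in [12], and with a horizon-dependent parameter for the last iterate of sequential SGD in [13], [14]. We also use perturbed iterates [15], sample replacement [16], and the Nash inequality method [17]. Our non-quadratic lower bounds follow the iterate-bias and drift examples for local SGD [18].

### B. Cluster-based Training Mechanism

Node $i$ draws samples $j$ from its own distribution and has loss $F_i(w)=\mathbb E f(w;j)$. The node weights $p_i\ge0$ sum to one in each cluster $C_k$. The cluster loss is $F^{(k)}=\sum_{i\in C_k}p_iF_i$, and $F$ is a convex combination of the cluster losses. Define $n$ by $1/n=\max_k\sum_{i\in C_k}p_i^2$. The clusters are *balanced* if each has $n=N/K$ nodes of weight $1/n$.

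A *schedule* specifies the cluster $k_t$ that reports at each epoch $t\ge1$. Its staleness $\tau_t\ge1$ is defined so that $t-\tau_t$ is the previous epoch of that cluster, or $0$ if there is none. *Job* $t$ starts from $x^i_{t,0}=w^{t-\tau_t}$ for $i\in C_{k_t}$ and computes
$$x^i_{t,h+1}=x^i_{t,h}-\eta\nabla f(x^i_{t,h};j^i_{t,h}),\qquad 0\le h<H,$$
with independent samples. With $x_{t,h}=\sum_ip_ix^i_{t,h}$, the PS sets
$$w^t=(1-\alpha_t)w^{t-1}+\alpha_tx_{t,H},\qquad \alpha_t\in[0,1]. \tag{2}$$
The schedule and weights are deterministic. Random ones that are independent of the samples are covered by conditioning. The weights of [1], with defaults $a=5$ and $b=1$, are
$$\alpha_t=\alpha\ \text{ if }\tau_t\le a,\qquad \alpha_t=\alpha\tau_t^{-b}\ \text{ if }\tau_t>a. \tag{3}$$

### C. Staleness-aware Random Walk

We read Eq. (2) as a walk backward in time. At position $s\ge1$, with probability $\alpha_s$, the walk *uses* job $s$ and moves to $s-\tau_s$. Otherwise it moves to $s-1$. It stops at $0$. Each use is independently *marked* with probability
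$$\delta=1-(1-\eta\beta)^H,$$
where $\beta$ is the smoothness constant. For the walk started at $t$, define:

- $\Gamma_t(q)=\mathbb E\,q^{\text{number of uses}}$;
- $G(t,s)$, the probability that it uses job $s$;
- $g(t,s)$, the probability that it uses job $s$ and has no mark on a job larger than $s$.

Conditioning on the first step gives $\Gamma_0=1$ and
$$\Gamma_t=(1-\alpha_t)\Gamma_{t-1}+\alpha_tq\,\Gamma_{t-\tau_t}. \tag{4}$$
For $t>s$, the functions $G(\cdot,s)$ and $g(\cdot,s)$ obey Eq. (4) with $q=1$ and $q=1-\delta$, respectively. Both equal $\alpha_s$ at $t=s$ and vanish for $t<s$. The *collision coefficient* is
$$\chi=\sup_t\chi_t,\qquad \chi_t=\delta\sum_sg(t,s)^2. \tag{5}$$
Since $\delta g(t,s)$ is the probability that the first mark falls on job $s$, and $g(t,s)\le G(t,s)\le\alpha_s$, we have $\chi\le\sup_t\alpha_t$.

### D. Convergence Analysis

**Assumption 1:** Each $f(\cdot;j)$ is convex and $\beta$-smooth, and $F$ is $\mu$-strongly convex with $\mu>0$.

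**Definition 1:** Let $\sigma,\zeta,\nu$ be finite constants such that, for all $w$, $i$ and $k$,
$$\mathbb E\|\nabla f(w;j)-\nabla F_i(w)\|^2\le\sigma^2,\qquad \sum_{i\in C_k}p_i\|\nabla F_i(w)-\nabla F^{(k)}(w)\|^2\le\zeta^2,$$
$$\|\nabla F^{(k)}(w)-\nabla F(w)\|^2\le\nu^2 .$$

Each of $\sigma^2,\zeta^2,\nu^2$ can be taken at most $Q_1$. Let $w^*$ minimize $F$, and put $F^*=F(w^*)$, $\Delta=F(w^0)-F^*$, $\kappa=\beta/\mu$, $\Lambda=1+\ln\kappa$, and
$$\Psi=\frac{\eta\sigma^2\chi}{n}+\beta\eta^2\sigma^2(H-1)+\beta\eta^2\zeta^2(H-1)^2. \tag{6}$$

**Theorem 1:** Under Assumption 1 and Definition 1, let $0<\eta\le1/\beta$. For every schedule, all weights and every $T$,
$$\mathbb E F(w^T)-F^*\le16\,\Gamma_T\big((1-\eta\mu/5)^H\big)\,\Delta+836\,\Lambda\Psi+\frac{320\,\nu^2}{\mu}. \tag{7}$$
If each $f(\cdot;j)$ is $\mu$-strongly convex, the first term can be replaced by $2\kappa\,\Gamma_T((1-\eta\mu)^H)^2\Delta$ at the cost of doubling the other two.

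The proof subtracts the noise that the mechanism would accumulate on a quadratic of curvature $\beta$. The remainder is tracked by a convex potential, to which Jensen's inequality applies in Eq. (2) whatever the staleness. We need three lemmas.

**Lemma 1:** For every $t$, $\ \delta\sum_sg(t,s)G(t,s)\le2\chi$.

*Proof:* Run independent marked walks $X,X'$ from $t$. Then $I_t=\sum_sg(t,s)G(t,s)$ is the expected number of jobs $s$ that both use and above which $X$ has no mark. Let $R$ be the largest common position above which at least one walk has a mark, with $R=0$ if there is none.

A counted job $s>R$ is a common position, so neither walk has a mark above it. The expected number of these jobs is at most $\sum_sg(t,s)^2\le\chi/\delta$.

A job $s\le R$ is counted only on the event $\mathcal A$ that $R\ge1$ and $X$ has no mark above $R$. Exchanging $X$ and $X'$ turns $\mathcal A$ into a disjoint event of equal probability, so $\Pr(\mathcal A)\le1/2$. The event $\mathcal A\cap\{R=r\}$ depends only on choices made above $r$, and below $r$ the walks are fresh independent walks from $r$. Hence $I_t\le\chi/\delta+\frac12\max_{r<t}I_r$. Induction from $I_0=0$ finishes the proof. ∎

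Let $\varepsilon^i_{t,h}=\nabla f(x^i_{t,h};j^i_{t,h})-\nabla F_i(x^i_{t,h})$. Define $\xi^0=0$, $\xi_{t,0}=\xi^{t-\tau_t}$, and
$$\xi_{t,h+1}=(1-\eta\beta)\xi_{t,h}-\eta\sum_ip_i\varepsilon^i_{t,h},\qquad \xi^t=(1-\alpha_t)\xi^{t-1}+\alpha_t\xi_{t,H}.$$
Put $y^t=w^t-\xi^t$, $y_{t,h}=x_{t,h}-\xi_{t,h}$, and
$$V=\frac{2\eta\sigma^2\chi}{n\beta}+\eta^2\sigma^2(H-1),\qquad W=2\eta^2\big[\sigma^2(H-1)+\zeta^2(H-1)^2\big].$$

**Lemma 2:** Let $(x,\xi)$ be $(w^t,\xi^t)$, or $(x_{t,h},\xi_{t,h})$ with $h<H$. For every 1-Lipschitz map $\phi$,
$$\mathbb E\|\xi\|^2\le V,\qquad \mathbb E\langle\xi,\phi(x-\xi)\rangle\le3V.$$
Moreover, $\sum_ip_i\mathbb E\|x^i_{t,h}-x_{t,h}\|^2\le W$ for $h<H$.

*Proof:* Index the samples by $\ell=(s,h',i)$. In lexicographic order, the $\varepsilon_\ell$ are martingale differences. First let $x=w^t$. By Eq. (4),
$$\xi=-\eta\sum_\ell c_\ell\varepsilon_\ell,\qquad c_\ell=p_i\,g(t,s)(1-\eta\beta)^{H-1-h'}.$$
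Replace sample $\ell$ by an independent copy, and let $x'$ and $\varepsilon'_\ell$ be the resulting model and noise. Gradient steps on convex $\beta$-smooth functions are nonexpansive for $\eta\le1/\beta$. Thus Eq. (4) with $q=1$ gives
$$\|x-x'\|\le\eta\bar c_\ell\|\varepsilon_\ell-\varepsilon'_\ell\|,\qquad \bar c_\ell=p_iG(t,s)\ge c_\ell .$$
Since $\sum_{h'<H}(1-\eta\beta)^{h'}=\delta/(\eta\beta)$, Lemma 1 gives $\sum_\ell c_\ell\bar c_\ell\le2\chi/(n\eta\beta)$.

For $x=x_{t,h}$, earlier jobs have the coefficients of $w^{t-\tau_t}$. The samples already drawn in job $t$ have $c_\ell\le\bar c_\ell=p_i$ and add at most $H-1$ to the sum. In both cases $\eta^2\sigma^2\sum_\ell c_\ell\bar c_\ell\le V$, and orthogonality gives $\mathbb E\|\xi\|^2\le V$.

The model $x'$ does not depend on the original sample $\ell$, so $\mathbb E\langle\varepsilon_\ell,\phi(x')\rangle=0$. Therefore
$$|\mathbb E\langle\varepsilon_\ell,\phi(x)\rangle|\le\eta\bar c_\ell\,\mathbb E\big[\|\varepsilon_\ell\|\,\|\varepsilon_\ell-\varepsilon_\ell'\|\big]\le2\eta\bar c_\ell\sigma^2 .$$
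Summing gives $|\mathbb E\langle\xi,\phi(x)\rangle|\le2V$. Replacing $x$ by $x-\xi$ costs at most $\mathbb E\|\xi\|^2\le V$.

For the last claim, let $r_h$ be gradient descent on $F^{(k_t)}$ from $w^{t-\tau_t}$, and let $D_h^2=\sum_ip_i\mathbb E\|x^i_{t,h}-r_h\|^2$. Nonexpansiveness of $I-\eta\nabla F_i$, Minkowski's inequality and orthogonality give $D_{h+1}^2\le(D_h+\eta\zeta)^2+\eta^2\sigma^2$. By induction, $D_h\le\eta\zeta h+\eta\sigma\sqrt h$. The claim follows because the weighted mean minimizes the weighted squared distance. ∎

We use the Moreau envelope
$$\Phi_\lambda(y)=\min_z\Big\{F(z)-F^*+\frac{\|y-z\|^2}{2\lambda}\Big\}.$$
It is convex and at most $F(y)-F^*$. Its minimizer satisfies $y-z=\lambda\nabla F(z)$, and $y\mapsto y-z$ is 1-Lipschitz. Put $\theta=1-\eta\mu/5$.

**Lemma 3:** If $4/\beta\le\lambda'\le\lambda\le4/\mu$ and $\lambda-\lambda'\le\eta/2$, then for $h<H$,
$$\mathbb E\Phi_{\lambda'}(y_{t,h+1})\le\theta\,\mathbb E\Phi_\lambda(y_{t,h})+4\eta\nu^2+\frac{\eta\beta(13V+W)}{\lambda'}.$$

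*Proof:* Drop the indices $t,h$ and write $y^+=y_{t,h+1}$. Let $z$ be the minimizer in $\Phi_\lambda(y)$. Put
$$d=\nabla F(z),\quad v=\nabla F^{(k_t)}(z)-d,\quad e_i=\nabla F_i(x^i)-\nabla F_i(z),\quad e=\sum_ip_ie_i.$$
The fresh noise cancels in $y^+$, and
$$y^+-z=(\lambda-\eta)d-\eta(e+v-\beta\xi). \tag{8}$$
Cocoercivity gives $\langle e_i,x^i-z\rangle\ge\|e_i\|^2/\beta$. Substitute $x^i-z=\lambda d+x^i-y$, apply Young's inequality and average over $i$. This yields
$$\lambda\langle e,d\rangle\ge\frac{3}{4\beta}\|e\|^2-\beta R^2,\qquad R^2=\sum_ip_i\|x^i-x\|^2+\|\xi\|^2.$$
Since $\eta\beta\le1$ and $3/4\le(\lambda-\eta)/\lambda\le1$, we have
$$\begin{aligned}
-2\eta(\lambda-\eta)\langle d,e\rangle&\le-\tfrac{9\eta}{8\beta}\|e\|^2+2\eta\beta R^2,\\
-2\eta(\lambda-\eta)\langle d,v\rangle&\le\eta(\lambda-\eta)\big(\tfrac12\|d\|^2+2\nu^2\big),\\
\eta^2\|e+v-\beta\xi\|^2&\le\tfrac{9\eta}{8\beta}\|e\|^2+18\eta^2\nu^2+18\eta\beta\|\xi\|^2 .
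\end{aligned}$$
Lemma 2 with $\phi(y)=\lambda d$ bounds the remaining cross term by $2\eta\beta(\lambda-\eta)\mathbb E\langle d,\xi\rangle\le6\eta\beta V$. Square Eq. (8), and use $\lambda-\eta/2\le\lambda'$, $\eta\le\lambda'/4$ and $\mathbb ER^2\le V+W$. We obtain
$$\frac{\mathbb E\|y^+-z\|^2}{2\lambda'}\le\frac{\lambda-\eta}{2}\mathbb E\|d\|^2+4\eta\nu^2+\frac{\eta\beta(13V+W)}{\lambda'}.$$
Add $\mathbb EF(z)-F^*$ to both sides. The left side is then at least $\mathbb E\Phi_{\lambda'}(y^+)$. Finally, strong convexity gives
$$\Phi_\lambda(y)=F(z)-F^*+\tfrac\lambda2\|d\|^2\le\tfrac{5}{2\mu}\|d\|^2,$$
so $\Phi_\lambda(y)-\frac\eta2\|d\|^2\le\theta\,\Phi_\lambda(y)$. ∎

*Proof of Theorem 1:* For $m\ge0$, let $\lambda_m=\min\{4/\beta+\eta m/2,\ 4/\mu\}$ and
$$B_m=\sum_{l\ge0}\theta^l\Big[4\eta\nu^2+\frac{\eta\beta(13V+W)}{\lambda_{m+l}}\Big].$$
We prove by induction on $t$ that, for all $m$ simultaneously,
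$$\mathbb E\Phi_{\lambda_m}(y^t)\le\Gamma_t(\theta^H)\Delta+B_m. \tag{9}$$
The case $t=0$ follows from $\Phi_\lambda\le F-F^*$. For $t\ge1$, take Eq. (9) at epoch $t-\tau_t$ with index $m+H$, and apply Lemma 3 $H$ times. This gives
$$\mathbb E\Phi_{\lambda_m}(y_{t,H})\le\theta^H\Gamma_{t-\tau_t}(\theta^H)\Delta+B_m.$$
Since $y^t=(1-\alpha_t)y^{t-1}+\alpha_ty_{t,H}$, convexity and Eq. (4) complete the induction.

In $\sum_l\theta^l\eta/\lambda_l$, the terms with $\lambda_l<4/\mu$ sum to at most $1/4+2\ln\kappa$, by comparison with an integral. The others sum to at most $5/4$. Hence $B_0\le20\nu^2/\mu+2\Lambda\beta(13V+W)$.

Smoothness and $\|\nabla F(z)\|^2\le2\beta(F(z)-F^*)$ give, for all $w,z$,
$$F(w)-F^*\le2(F(z)-F^*)+\beta\|w-z\|^2. \tag{10}$$
Taking $z$ to be the minimizer in $\Phi_{\lambda_0}(y^T)$ yields $F(w^T)-F^*\le16\Phi_{\lambda_0}(y^T)+2\beta\|\xi^T\|^2$. Eq. (7) follows because $\beta(418V+32W)\le836\Psi$.

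For the last statement, let $\tilde w^t$ be the run from $w^*$ with the same samples. Each local step is now $(1-\eta\mu)$-Lipschitz, so $\|w^T-\tilde w^T\|\le\Gamma_T((1-\eta\mu)^H)\|w^0-w^*\|$. Apply Eq. (10) with $z=\tilde w^T$, Eq. (7) to $\tilde w^T$, and $\|w^0-w^*\|^2\le2\Delta/\mu$. ∎

### E. Tightness Analysis

On the noiseless loss $\mu w^2/2$, the gap equals $\Gamma_T((1-\eta\mu)^H)^2\Delta$. Thus the second form of the transient term is exact up to the prefactor $2\kappa$, for every schedule.

The term $\nu^2/\mu$ is needed for some schedules. If two equally weighted clusters have losses $\mu w^2/2\pm\nu w$ and only one reports, with constant weight, the gap tends to $\nu^2/(2\mu)$.

For the other terms, fix the schedule and weights. Define the *floor* $\mathcal E$ as the supremum of $\mathbb EF(w^T)-F^*$ over all $T$ and all problems with parameters $\mu,\beta,\sigma,\zeta$, with $\nu=0$ and $w^0=w^*$.

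**Theorem 2:** Suppose that 1) the clusters are balanced, with $n$ even if $\zeta>0$; 2) $\kappa\ge2$ and $\eta\beta H\le1$; and 3) $\Gamma_T(q)\to0$ for every $q\in(0,1)$. Then, for an absolute constant $c>0$,
$$c\,\Psi\le\mathcal E\le836\,\Lambda\Psi .$$

*Proof:* The upper bound is Theorem 1. For the lower bound, we give a scalar problem with $w^0=w^*=0$ for each term of Eq. (6). Let $Z$ be standard normal.

*First term.* Take $f=\beta w^2/2+\sigma Zw$. Then $w^t=\xi^t$. Since $\sum_{h<H}(1-\eta\beta)^{2h}\ge\delta/(2\eta\beta)$,
$$\mathbb EF(w^t)-F^*\ge\frac{\eta\sigma^2\chi_t}{4n}. \tag{11}$$
This needs only balanced clusters and $\eta\le1/\beta$. For the other terms, assume $H\ge2$, and note that $(1-\eta\beta)^{H-1}\ge1/3$.

*Second term.* Take $F'(w)=\frac{3\beta}4w+\frac\beta4|w|$ and $f=F+\sigma Zw$. Consider one node in one job, with iterates $x_h$ and samples $Z_h$. For $1\le h<H$, condition on $x_0$ and on the component of $(Z_0,\dots,Z_{h-1})$ orthogonal to the all-ones vector. Then $x_h$ is a decreasing function of the standard normal variable $h^{-1/2}\sum_{l<h}Z_l$, with slope at least $\eta\sigma\sqrt h/3$ in absolute value. Since $\min_u\mathbb E|Z-u|=\sqrt{2/\pi}$, we get $\mathbb E|x_h|\ge\eta\sigma\sqrt h/4$. Also,
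$$\mathbb Ex_{h+1}=(1-\tfrac34\eta\beta)\mathbb Ex_h-\tfrac14\eta\beta\,\mathbb E|x_h| .$$
Put $q=(1-\frac34\eta\beta)^H$ and $m=\eta\sigma\sqrt{H-1}/100$. Using $\sum_{h<H}\sqrt h\ge H\sqrt{H-1}/2$ and $1-q\le\eta\beta H$, we obtain $\mathbb Ex_H\le q\,\mathbb Ex_0-(1-q)m$. By Eq. (4), $\mathbb Ew^T\le-m(1-\Gamma_T(q))$. Since $F(w)-F^*\ge\beta w^2/4$, we have $\mathcal E\ge\beta m^2/4$.

*Third term.* Let $\zeta>0$ and use no noise. Give the two halves of each cluster the gradients
$$F_\pm'(w)=\tfrac{3\beta}{4}w\pm\zeta\,\mathrm{clip}_{[-1,1]}\Big(\tfrac12+\tfrac{\beta w}{4\zeta}\Big).$$
Their slopes lie in $[\beta/2,\beta]$. The interval $[-\zeta/(2\beta),\zeta/\beta]$ is invariant, and on it $F'_+=\beta w+\zeta/2$ and $F'_-=\beta w/2-\zeta/2$. With $\delta'=1-(1-\eta\beta/2)^H$, a job is an affine map with slope $q=1-(\delta+\delta')/2$ and fixed point
$$\bar w=\frac\zeta\beta\cdot\frac{\delta'-\delta/2}{\delta+\delta'}.$$
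We have $\delta+\delta'\le3\eta\beta H/2$ and
$$\delta'-\frac\delta2=\frac{\eta\beta}2\sum_{h<H}\big[(1-\tfrac{\eta\beta}2)^h-(1-\eta\beta)^h\big]\ge\frac{\eta^2\beta^2H(H-1)}{24}.$$
Thus $w^T=(1-\Gamma_T(q))\bar w\to\bar w\ge\eta\zeta(H-1)/36$, and $\mathcal E\ge3\beta\bar w^2/8$. ∎

### F. Problem Formulation

Theorems 1 and 2 reduce the effect of asynchrony on the floor to $\chi$. The number $1/\chi$ counts the clusters over which the noise is effectively averaged. It remains to determine how large $\chi$ can be for given weights.

**Definition 2:** A schedule has *speed ratio* $\rho\ge1$ if every cluster reports infinitely often and there are clock times $0=u_0\le u_1\le\cdots$ with $1\le u_t-u_{t-\tau_t}\le\rho$ for all $t\ge1$.

That is, every job lasts between $1$ and $\rho$ time units, and ties are broken arbitrarily.

## III. WEIGHT DESIGN FOR CLUSTER-BASED FL

### A. Solution for Constant Weights

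**Theorem 3:** Let $\alpha_t=\alpha\in(0,1)$ and $M=1-\alpha+\alpha K$. Over all schedules of speed ratio $\rho$,
$$\sup\chi\ \asymp\ \frac\alpha M+\alpha\min\Big\{1,\sqrt{\frac{\delta\rho}{1-\alpha}}\Big\}.$$
The lower bound also holds with $\limsup_t\chi_t$ in place of $\chi$.

Consider vectors indexed by $0,\dots,K$. Entry $0$ represents the PS, and entry $k$ represents the model last sent to cluster $k$. Give the entries masses $m_0=1-\alpha$ and $m_k=\alpha$, of total $M$, and use the inner product weighted by these masses.

Epoch $t$ acts by the map $\Pi_t$ that replaces both $v_0$ and $v_{k_t}$ by $(1-\alpha)v_0+\alpha v_{k_t}$. This map is an orthogonal projection that preserves order and constants. It lowers $\|v\|^2$ by $\alpha(1-\alpha)(v_0-v_{k_t})^2$. Let $\varphi_t$ be the indicator of $\{0,k_t\}$, so that $(\Pi_tv)_0=\langle\varphi_t,v\rangle$. By Eq. (4),
$$G(t,s)=\alpha\langle\varphi_t,\Pi_t\cdots\Pi_{s+1}\varphi_s\rangle,\qquad t\ge s. \tag{12}$$
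The next lemma is a Nash inequality that holds for every order of arrivals.

**Lemma 4:** Let $0\le v\le1$, $\langle v,1\rangle=1$ and $A=\|v\|^2\ge5/M$. Any sequence of projections in which every cluster occurs lowers $\|v\|^2$ by at least $(1-\alpha)A^3/400$.

*Proof:* Let $D_k$ be $v_k$ minus the PS value just before cluster $k$ first occurs, and let $S=\alpha\sum_kD_k^2$. The decrease is at least $(1-\alpha)S$.

Put $c=A/4$. Call an entry *high* if its initial value exceeds $c$, and *low* otherwise. The high entries have mass $U\le4/A$. The low entries have mass at least $M-4/A\ge1$, as $A\le1$. Let $x\ge0$ be the least number such that the PS value never exceeds $c+2x$. We claim that
$$x^2\le(U+2)S. \tag{13}$$
Assume $x>0$. If the PS value always stays at or above $c+x$, then every low entry is a cluster with $|D_k|\ge x$, so $S\ge x^2$.

Otherwise, the interval spanned by the PS values seen so far starts as a point and eventually covers $[c+x,c+2x]$. A cluster that has already occurred holds an earlier PS value. Hence this interval grows only at first occurrences, each time by at most $\alpha|D_k|$. A low cluster can enlarge the part above $c+x$ only if the PS value was above $c+x$, and then $|D_k|\ge x$. Applying Cauchy–Schwarz to the high clusters gives $x\le\sqrt{US}+S/x$, which implies Eq. (13).

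Now $(v_0-c)_+\le2x$ and $(v_k-c)_+\le2x+|D_k|$, so
$$\|(v-c)_+\|^2\le8Ux^2+2S\le194\,S/A^2 .$$
Since $v^2\le(v-c)_+^2+2cv$ entrywise, the left side is at least $A/2$. Thus $S\ge A^3/388$. ∎

*Proof of Theorem 3:*

*Upper bound.* While $A\ge5/M$, each application of Lemma 4 raises $A^{-2}$ by at least $(1-\alpha)/200$. Every half-open time interval of length $\rho$ contains a report from every cluster. If $u_t-u_s>2r\rho$, split the product in Eq. (12) into two parts that each contain $r$ such intervals. Move the later part onto $\varphi_t$ by self-adjointness. Cauchy–Schwarz gives
$$G(t,s)\le\alpha\max\Big\{\frac5M,\Big(1+\frac{(1-\alpha)r}{200}\Big)^{-1/2}\Big\}.$$
For $r=0$ this holds for all $s\le t$.

Let $s$ be the job carrying the first mark of the walk from $t$. Let $r\ge0$ be the largest integer with $u_t-u_s>2r\rho$, or $0$ if there is none. Set $r=\infty$ if there is no mark. Each use moves the walk back by at least one time unit, so it has at most $3(l+1)\rho$ uses within time $2(l+1)\rho$ of $u_t$. A union bound gives $\Pr(r+1\le x)\le3\delta\rho x$ for all $x>0$. Integrating, $\mathbb E(r+1)^{-1/2}\le2\sqrt{3\delta\rho}$. Consequently,
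$$\chi_t\le\sum_s\delta g(t,s)G(t,s)\le\frac{5\alpha}M+49\,\alpha\sqrt{\frac{\delta\rho}{1-\alpha}} .$$
Together with $\chi\le\alpha$, this proves the upper bound.

*Lower bound, first term.* Under round robin, $\delta g(t,t-l)$ for $l<t$ is the probability that a translation-invariant walk has its first mark at lag $l$. The mean lag is $\frac{1-\alpha}{\alpha\delta}+K(\frac1\delta-1)\le\frac M{\alpha\delta}-1$. By Markov's inequality, at least half of the probability lies on at most $2M/(\alpha\delta)$ lags. Cauchy–Schwarz gives $\lim_t\chi_t\ge\alpha/(8M)$.

*Lower bound, second term.* Every schedule has $g(t,t-l)\ge\alpha(1-\alpha)^l$ for $l<t$, so $\liminf\chi_t\ge\delta\alpha/2$. This settles $\delta\ge1/8$. Otherwise, decrease $\rho$ to $\min\{\lfloor\rho\rfloor,\lfloor1/(8\delta)\rfloor\}$, which changes the target by at most a constant factor. Put
$$J=\Big\lfloor\frac1{4\delta\rho}\Big\rfloor,\qquad L=\Big\lceil\frac{\max\{1,2\sqrt{J(1-\alpha)}\}}\alpha\Big\rceil .$$
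It suffices to prove a lower bound of order $1/L$. If $L\ge K$, then $1/L\le\min\{\alpha,1/K\}\le2\alpha/M$, and round robin suffices.

For $L<K$, use a periodic schedule with one sweep per time unit. A period consists of the sweep $(1,\dots,K)$, the sweep $(K,\dots,1)$, and $\rho-1$ sweeps $(1,\dots,L)$. It has speed ratio $\rho$. Call the last $\rho L$ epochs of a period *fast*. They involve only clusters $1,\dots,L$.

Let $\psi_k=(k-L)_+^2/L^2$. Projections at fast epochs fix $\psi$. Let $Y,Y'$ be independent, each equal to $l\ge0$ with probability $\alpha(1-\alpha)^l$. The upward sweep maps entry $k\ge1$ of $\psi$ to $\mathbb E\psi_{k-Y}$. The downward sweep then maps it to
$$\mathbb E\psi_{\min\{k+Y',K\}-Y}\le\mathbb E\psi_{k+Y'-Y}\le\psi_k+\frac{2(1-\alpha)}{\alpha^2L^2}\le\psi_k+\frac1{2J}.$$
Here we used that $\psi$, as a function on the real line, is nondecreasing and $(2/L^2)$-smooth. Entry $0$ ends equal to entry $1$, so it obeys the same bound. The double sweep is also unchanged by reversing its order.

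Let $T$ end a period, after at least $J$ periods, and let $v=(1-\psi)_+\ge1-\psi$. The preceding bound shows that $(\Pi_s\cdots\Pi_Tv)_0\ge1/2$ for each of the $J\rho L$ fast epochs $s$ in the last $J$ periods. Let $t(k)$ be the last epoch of cluster $k$ up to $T$, with $t(0)=T$. Then
$$\sum_km_kv_kG(t(k),s)=\alpha\langle v,\Pi_T\cdots\Pi_{s+1}\varphi_s\rangle=\alpha(\Pi_s\cdots\Pi_Tv)_0\ge\frac\alpha2 .$$
A walk uses at most one job per sweep, hence at most $J(\rho+1)\le1/(2\delta)$ jobs in these periods. So $g(t(k),s)\ge G(t(k),s)/2$. Also $\sum_km_kv_k\le1+2\alpha L\le3\alpha L$. The average of $g(t(k),s)$ with weights proportional to $m_kv_k$ is therefore at least $1/(12L)$. By Jensen's inequality,
$$\max_k\chi_{t(k)}\ge\frac{\delta J\rho L}{144L^2}\ge\frac1{1152L}.$$
Letting $T\to\infty$ completes the proof. ∎

### B. Staleness-discounted Weights

The discount in Eq. (3) can remove the benefit of having many clusters, even when all clusters are equally fast.

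**Theorem 4:** Use Eq. (3) with $\alpha\in(0,1]$, $a\ge1$, $b\ge1$ and $K\ge a+2$. Every schedule has $\chi\le\alpha$, and some schedule of speed ratio $1$ has $\limsup_t\chi_t\ge\alpha^2/4096$.

*Proof:* The upper bound was noted after Eq. (5). For the lower bound, alternate the sweeps $(2,\dots,K,1)$ and $(1,\dots,K)$. The epochs $K+1,3K+1,\dots$ have staleness $1$ and weight $\alpha$, and we call them *fresh*. Every other epoch after the first sweep has staleness in $[K-1,2K-1]$, and hence weight at most $1/(K-1)$.

Let $s$ and $t=s+2Kl$ be fresh. The walk from $t$ must visit $[s,s+2K-1]$. From its first visit, it declines every job above $s$ with probability at least $(1-\frac1{K-1})^{2K-1}\ge1/32$. Thus $G(t,s)\ge\alpha/32$. A walk that uses job $s$ has made at most $2l$ earlier uses, so $g(t,s)\ge(1-\delta)^{2l}\alpha/32$. The claim follows from $\delta\sum_{l\ge0}(1-\delta)^{4l}\ge1/4$. ∎

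### C. Extension to Arbitrary Schedules

Clusters may also stall or fail, so that no speed ratio exists. For this case we combine a small weight with the dropping of very stale updates, an idea known from asynchronous SGD [3], [4].

**Corollary 1:** Under the conditions of Theorem 1, let the clusters be balanced. Set $\alpha_t=1/K$ if $\tau_t\le2K$, and $\alpha_t=0$ otherwise. For every schedule,
$$\begin{aligned}\mathbb EF(w^T)-F^*\le{}&16\,\Delta\exp\Big(-\frac{\min\{1,\eta\mu H\}\,T}{120K}\Big)+\frac{320\nu^2}\mu\\&+836\,\Lambda\Big[\frac{\eta\sigma^2}N+\beta\eta^2\sigma^2(H-1)+\beta\eta^2\zeta^2(H-1)^2\Big].\end{aligned}$$

*Proof:* We have $\chi\le1/K$, so only $\Gamma_T$ remains to be bounded. Let $A_t$ count the epochs up to $t$ with nonzero weight. The staleness values of each cluster sum to at most $T$, so $\sum_{t\le T}\tau_t\le KT$ and $A_T\ge T/2$.

Put $\omega=(1-q)/(6K)$. From $e^x\le1+2x$ on $[0,1]$ we get
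$$(1-\tfrac1K)e^\omega+\tfrac qKe^{2K\omega}\le1.$$
Induction in Eq. (4) gives $\Gamma_t(q)\le e^{-\omega A_t}$. For $q=(1-\eta\mu/5)^H$ we have $1-q\ge\min\{1,\eta\mu H\}/10$, and Theorem 1 applies. ∎

## IV. PERFORMANCE COMPARISON

This comparison is analytical. Take balanced clusters with $K,n\ge2$, and let $\eta\beta H\le1$, so that $\delta\asymp\eta\beta H$. The base weight $\alpha=1-(K-1)/N$ of [1] then satisfies $\alpha\ge1/2$ and $1-\alpha\asymp1/n$. Table II follows from Section III.

| Weights | Schedules | Worst-case order of $1/\chi$ |
|---|---|---|
| [1], with $a,b\ge1$ and $K\ge a+2$ | Speed ratio $\rho$ | $1$ |
| [1], with $b=0$ | Speed ratio $\rho$ | $\min\{K,\ 1+(\eta\beta H\rho n)^{-1/2}\}$ |
| Constant $1/2$ | Speed ratio $\rho$ | $\min\{K,\ 1+(\eta\beta H\rho)^{-1/2}\}$ |
| Corollary 1 | All | At least $K$ |

TABLE II: Effective number of clusters

**Noise Reduction.** By Eq. (11), the losses in the first three rows occur on a scalar quadratic. With the default weights of [1] and $K\ge7$, the error can return infinitely often to order $\eta\sigma^2K/N$, which is $K$ times the corresponding term in Corollary 1. With weight $1/2$, the guaranteed gain from additional clusters saturates at order $1+(\eta\beta H\rho)^{-1/2}$.

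**Resource Constraints.** In the cost model of [1], the cost of an epoch is proportional to $N/K$, so a budget fixes $T/K$. For given $\sigma,\zeta,\nu$, the bound in Corollary 1 depends on $T$ and $K$ only through this ratio. Synchronous training of all $N$ nodes has $K=1$, $\alpha_t=1$ and $\chi=1/(2-\delta)$. Thus, for $\nu=0$ and under the conditions of Theorem 2, Corollary 1 matches the synchronous floor up to a factor $O(\Lambda)$ for every $K$ and every schedule.

## V. CONCLUSION

In this paper, we have proved a last-iterate bound for hierarchical aggregation with smooth convex sample losses and a strongly convex global loss, for all sample-independent schedules and weights. Under the conditions of Theorem 2, its floor is tight for each schedule up to a factor $O(1+\ln\kappa)$. We have also determined the worst-case noise reduction of constant weights and of the default staleness discount. Three questions remain open: whether the logarithm is necessary, how the term $\nu^2/\mu$ improves for a given schedule, and how large $\chi$ can be for $0<b<1$.
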